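# When the Thick Tube Collapses: The Exact Curvature Threshold for Geodesic Momentum on Closed Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

The Riemannian Lyapunov Framework of Wang, Patil and Dixon describes momentum as fast contraction onto a normally attracting invariant manifold (NAIM). Their theorem gives a tube of radius $O(h)$ around a graph, under step size conditions that do not involve curvature. We determine when this tube can be replaced by an exact graph. We treat the deterministic optimizer on a closed manifold, with geodesic steps, parallel transport, lifting parameter $\eta\in(0,1)$, and a smooth direction field without internal memory.

Let the field have length at most $D$ and Lipschitz constant at most $\ell$. Let the sectional curvature be at most $K\ge0$, and put $\omega=hD\sqrt K$. The attractor is a graph for every such instance if and only if $\omega<\pi/2$ and
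$$(2-\eta)\cos\omega-h\eta\ell\,\frac{\sin\omega}{\omega}\ \ge\ 2\sqrt{1-\eta}.$$
Under strict inequality it is a $C^1$ NAIM. Without a curvature bound, the worst case tube radius is $(1-o(1))\,h\ell D/\eta$ as $h/\eta\to0$, even around the best possible graph. For gradient fields, a fixed closed manifold admits the flat threshold exactly when its sectional curvature is nonpositive. Every compact symmetric space admits at least half of that threshold.

## 1 Introduction

Momentum is often explained by a separation of time scales. The velocity relaxes quickly to a function of the parameters, and the parameters then follow a first order rule. In Euclidean space this is a theorem for small step sizes [2, 3]. Wang, Patil and Dixon [1] propose it as a design principle on general Riemannian manifolds, and derive from it the Riemannian Lyapunov Optimizer (RLO).

Their theorem confines the velocity to a "thick tube" of radius $O(h)$ around the graph of a target direction field. That graph is generally not invariant. The Euclidean results suggest that the thickness only reflects a poor choice of center, and that a corrected graph would remove it.

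This paper asks: *when can the thick tube be collapsed to an invariant graph, and how thick must it remain otherwise?* For RLO with geodesic steps, parallel transport and a memoryless direction field on a closed manifold, we prove three results.

**(i) The Exact Threshold.** We give a necessary and sufficient condition on $(h,\eta,\ell,D,K)$ for the attractor to be a graph in every instance. Sufficiency covers fields that are not gradients and needs no lower curvature bound. Necessity holds already for gradient fields on a two dimensional torus.

**(ii) Optimality of the Thick Tube.** Without a curvature bound, no choice of center improves the $O(h)$ radius of [1], even if the center depends on time. We find the asymptotically exact constant.

**(iii) Step Sizes on a Fixed Manifold.** For gradient fields, the flat threshold characterizes nonpositive curvature. On compact symmetric spaces at most a factor of two is lost, whatever the dimension, radius or gradient size.

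## 2 Related Work

Normally hyperbolic invariant manifolds and the graph transform are classical [5, 6]. Kovachki and Stuart [2] construct an attracting invariant graph for Euclidean momentum at small step sizes. Cattaneo and Shigida [3] show that the reduced map is gradient descent on a modified loss. They also give a sharp step bound for a related representation with step dependent losses. Mehra, Yerudkar and Singh [4] study an exact NAIM for a Euclidean flow with Hessian damping. At $K=0$ our condition is the familiar critical damping bound for the heavy ball method, and we claim no novelty for that value.

The closest result involving curvature is due to Agrachev [7]. For discounted mechanical systems on a compact manifold, he obtains a smooth invariant graph when the curvature of the Hamiltonian is less than a quarter of the squared discount rate. The limit of our condition as $\eta\to0$ has this form, and the idea of comparing damping with curvature plus Hessian is already present there. Our existence theorem treats finite steps and fields with no Hamiltonian structure, and gives explicit global rates. To our knowledge, the matching converse and results (ii) and (iii) are new.

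Excluding invariant graphs through conjugate points is the method of converse KAM theory [8]. Bohr [9] gives a nonexistence bound for dissipative planar maps. We adapt this approach in Appendix B.

## 3 Geometric Setup and Problem Formulation

### 3.1 The Lifted Optimizer

Let $(\mathcal M,g)$ be a smooth connected closed Riemannian manifold, where closed means compact without boundary. Let $d$ be a smooth vector field with
$$|d|\le D,\qquad \|\nabla d\|\le\ell,\qquad D,\ell>0 .$$
In the notation of [1], $d=\Phi(\operatorname{grad}f)$, $D=D_{\max}$, and $\ell$ plays the role of $L_\delta$. The *gradient case* is $d=\operatorname{grad}f$.

Fix $h>0$ and $\eta\in(0,1)$, and write $\beta=1-\eta$. With the exponential map as retraction, Algorithm 1 of [1] reads
$$\tilde v_k=\beta v_k+\eta\,d(\theta_k),\qquad \gamma_k(t)=\exp_{\theta_k}(-th\tilde v_k),\qquad \theta_{k+1}=\gamma_k(1),\qquad v_{k+1}=\mathcal T_k\tilde v_k. \tag{1}$$
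Here $\mathcal T_k$ is parallel transport along $\gamma_k$. This defines a diffeomorphism $F$ of $T\mathcal M$. We write $\Pi(\theta,v)=\theta$.

### 3.2 The Attractor and Its Width

The *attractor* $\mathcal A$ is the set of states whose backward orbit is bounded. Unrolling (1) along such an orbit gives
$$v_0=\eta\sum_{j\ge1}\beta^{j-1}\,\mathcal T_{-1}\cdots\mathcal T_{-j}\,d(\theta_{-j}). \tag{2}$$
Hence $\mathcal A=\bigcap_{k\ge0}F^k\{|v|\le D\}$ is compact and $F(\mathcal A)=\mathcal A$. Since $|v_k|\le\max(D,|v_0|)$, every limit point of every run lies in $\mathcal A$.

**Definition 3.1.** The *width* of the attractor is
$$W=\tfrac12\max\{|v-v'| : (\theta,v),(\theta,v')\in\mathcal A\}.$$
We call $\mathcal A$ a *NAIM with rates* $a,b$ if $a<\min(1,b)$, the set $\mathcal A$ is the graph of a $C^1$ vector field, and the following holds in suitable continuous norms. The derivative $DF$ multiplies lengths by at least $b$ on $T\mathcal A$, and by at most $a$ on the normal quotient bundle.

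The width is a lower bound for the radius of any tube. Each state of $\mathcal A$ is reached at each time $k$ from some state with $|v_0|\le D$. So for arbitrary vector fields $\sigma_k$, even discontinuous ones,
$$\sup_{\theta_0,\ |v_0|\le D}|v_k-\sigma_k(\theta_k)|\ \ge\ W\qquad\text{for every }k. \tag{3}$$
In the other direction, the residual $z_k=v_k-d(\theta_k)$ of [1] satisfies
$$z_{k+1}=\beta\,\mathcal T_kz_k+\mathcal T_kd(\theta_k)-d(\theta_{k+1}).$$
If $|v_0|\le D$, then $|z_{k+1}|\le\beta|z_k|+h\ell D$. Therefore
$$W\ \le\ \max_{\mathcal A}|z|\ \le\ h\ell D/\eta. \tag{4}$$

## 4 The Limits of the NAIM Mechanism

### 4.1 The Curvature Threshold

Write $\operatorname{sinc}\omega=\sin\omega/\omega$, with $\operatorname{sinc}0=1$. Define
$$\Delta(\omega,\ell)=(1+\beta)\cos\omega-h\eta\ell\operatorname{sinc}\omega,$$
and consider the condition
$$0\le\omega<\pi/2\qquad\text{and}\qquad\Delta(\omega,\ell)\ge2\sqrt\beta . \tag{5}$$
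Under (5), let $a\le\sqrt\beta\le b$ be the roots of $t^2-\Delta(\omega,\ell)\,t+\beta$. We say that (5) holds *strictly* if $\Delta(\omega,\ell)>2\sqrt\beta$.

**Theorem 4.1.** Let $K\ge0$ and $\omega=hD\sqrt K$.

**Collapse.** Suppose that (5) holds and that $\mathcal M$ has sectional curvature at most $K$. Then $\mathcal A$ is the graph of a continuous vector field $\sigma$, and every run with $|v_0|\le D$ satisfies
$$|v_k-\sigma(\theta_k)|\le2Da^k .$$
If (5) holds strictly, then $\mathcal A$ is a NAIM with rates $a,b$.

**Sharpness.** Suppose that (5) fails. In every dimension $n\ge2$ there are a torus with sectional curvature at most $K$ and a smooth $f$ on it, with $|\operatorname{grad}f|\le D$ and $\|\operatorname{Hess}f\|\le\ell$, such that $W>0$ for $d=\operatorname{grad}f$.

The two parts are proved in Appendices A and B.

To interpret (5), let $\tau=h/\eta$ be the relaxation time of [1]. We have $\Delta\ge1+\beta-\omega^2-h\eta\ell$ and $(1-\sqrt\beta)^2>\eta^2/4$. Thus (5) holds strictly whenever
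$$\tau\ell+\tau^2KD^2\le\tfrac14. \tag{6}$$
Taylor expansion shows that (6) describes the limiting region as $\eta\to0$ with $\tau$ fixed. The curvature term compares the distance $\tau D$ travelled in one relaxation time with the focusing length $K^{-1/2}$.

### 4.2 The Optimal Tube Without a Curvature Bound

**Theorem 4.2.** For all $D,\ell>0$ and $\varepsilon\in(0,1)$ there is $\tau_0>0$ with the following property. Whenever $h/\eta\le\tau_0$, there are a smooth metric on the two dimensional torus and a smooth $f$, with $|\operatorname{grad}f|\le D$ and $\|\operatorname{Hess}f\|\le\ell$, such that for $d=\operatorname{grad}f$,
$$W\ \ge\ (1-\varepsilon)\,h\ell D/\eta .$$

By (3) and (4), the uncorrected target graph of [1] is therefore an asymptotically optimal center in the worst case. The proof, in Appendix C, makes two mirror image trajectories meet on a thin ridge of positive curvature.

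### 4.3 The Threshold of a Fixed Manifold

Fix $\eta$ and consider the gradient case. Define
$$\lambda(\mathcal M)=\sup\{\lambda : W=0\text{ for all }h\text{ and smooth }f\text{ with }h\|\operatorname{Hess}f\|_\infty\le\lambda\}.$$
No bound on the gradient is imposed. The *flat threshold* is the largest value of $h\ell$ allowed by (5) at $\omega=0$, namely
$$\lambda_0=\frac{(1-\sqrt\beta)^2}{\eta}=\frac{1-\sqrt\beta}{1+\sqrt\beta}.$$

**Theorem 4.3.** Let $\mathcal M$ be closed, of dimension at least two.

**Rigidity.** We have $\lambda(\mathcal M)\le\lambda_0$. Equality holds if and only if all sectional curvatures of $\mathcal M$ are nonpositive.

**Symmetric Spaces.** Let $\mathcal M$ be a compact symmetric space. Then $\mathcal A$ is a NAIM whenever $h\ell\le\lambda_0/3$, for any $D$. In the gradient case $h\ell\le\lambda_0/2$ suffices.

The proof is in Appendix D.

## 5 Consequences for Riemannian Optimizers

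The examples in Theorems 4.1 and 4.2 satisfy the hypotheses of the Thick Tube theorem of [1], with $\mu_\Phi=L_\Phi=1$, $C_\Phi=0$ and $L_g=\ell$. For any fixed $h$, condition (5) fails when $K$ is large. Hence no step size rule that uses only the constants of [1] can guarantee that the attractor is a graph. By Theorem 4.2, those constants cannot guarantee a tube of radius $o(h)$ either.

An upper curvature bound changes the answer. Under (6), the tube around the corrected graph shrinks exponentially to zero, for gradients and for smooth nonlinear direction fields alike. On spheres, Grassmannians, rotation groups and their products, with their standard metrics, Theorem 4.3 supplies a step size that depends only on $\ell$ and $\eta$.

## 6 Limitations and Future Directions

We treat exact geodesics, parallel transport, constant parameters and deterministic fields without internal memory. Other retractions and transports may have other thresholds.

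Our results concern the tube in [1], and not its error bound under the Polyak–Łojasiewicz condition. No nonconstant smooth function on a closed manifold satisfies that condition globally. The counterexamples in Theorems 4.1 and 4.3 give $W>0$ without a quantitative bound. The metric in Theorem 4.2 depends on $h$ and $\eta$, and Theorem 4.1 shows that no fixed metric could work.

For round spheres we obtain $\lambda_0/2\le\lambda(S^n)<\lambda_0$. We do not know the exact value.

## 7 Conclusion

For geodesic momentum on closed manifolds, inequality (5) decides whether the two time scale description is exact in every instance. When it holds, the thick tube collapses to an invariant graph. When curvature is unrestricted, the radius $h\ell D/\eta$ is asymptotically the best possible.

## Appendix A. Proof of Theorem 4.1: Collapse

### A.1 A General Statement

Call a compact set $\mathcal B\subset T\mathcal M$ a *velocity set* if it has convex fibers, is preserved by parallel transport, and contains the zero section and the graph of $d$. By (1) and (2), such a set satisfies $F(\mathcal B)\subset\mathcal B$ and $\mathcal A=\bigcap_kF^k(\mathcal B)$.

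**Proposition A.1.** Suppose that (5) holds and that some velocity set $\mathcal B$ satisfies
$$h^2\langle R(\xi,v)v,\xi\rangle\le\omega^2|\xi|^2\qquad\text{for all }(\theta,v)\in\mathcal B,\ \xi\in T_\theta\mathcal M .$$
Then $\mathcal A$ is the graph of a continuous field $\sigma$, and runs started in $\mathcal B$ satisfy $|v_k-\sigma(\theta_k)|\le(D+|v_0|)a^k$. If (5) holds strictly, then $\mathcal A$ is a NAIM with rates $a,b$, and in the gradient case $\nabla\sigma$ is symmetric.

Taking $\mathcal B=\{|v|\le D\}$ gives the first part of Theorem 4.1.

### A.2 The Linearized Step

Represent the tangent vector to a curve $(\theta(r),v(r))$ by the pair $(J,U)=(\theta',-h\nabla_rv)$. Differentiating (1) gives $DF(J,U)=(J^+,U^+)=(J(1),J'(1))$. Here $J(t)$ is the Jacobi field along the step $\gamma$ determined by
$$J''+R_\gamma J=0,\qquad J(0)=J,\qquad J'(0)=\beta U-h\eta\nabla_Jd, \tag{7}$$
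where $R_\gamma=R(\cdot,\dot\gamma)\dot\gamma$. For states in $\mathcal B$ we have $R_\gamma\preceq\omega^2I$ along the whole step.

Let $j$ solve $j''=-\omega^2j$ with $j(0)=1$ and $j(1)=b$. It is positive on $[0,1]$, and
$$j'(0)=\frac{b-\cos\omega}{\operatorname{sinc}\omega},\qquad s:=-\frac{j'(1)}{j(1)}=\frac{1/b-\cos\omega}{\operatorname{sinc}\omega}.$$
Since $b+\beta/b=\Delta\le1+\beta$, we have $b\le1$, and so $s\ge0$. The equation $b+\beta/b=\Delta$ also gives
$$j'(0)=-\beta s-h\eta\ell . \tag{8}$$
A subspace $\{U=SJ\}$ has *slope* $S$. Call $S$ *admissible* if $\langle S\xi,\xi\rangle\ge-s|\xi|^2$ for all $\xi$. Symmetry is not required, and $S=0$ is admissible.

**Lemma A.2.** At a state in $\mathcal B$, the map $DF$ sends a subspace of admissible slope $S$ onto a subspace of admissible slope $S^+$. On that subspace $|J^+|\ge b|J|$. For every tangent vector,
$$|U^+-S^+J^+|\le a\,|U-SJ|. \tag{9}$$

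*Proof.* Take $U=SJ$ with $J\ne0$, and put $\rho(t)=|J(t)|$. While $\rho>0$, the Cauchy–Schwarz inequality gives
$$\rho''=\frac{|J'|^2-\rho'^2-\langle R_\gamma J,J\rangle}{\rho}\ge-\omega^2\rho .$$
By (7) and (8), $\rho'(0)/\rho(0)\ge j'(0)$. Thus $\rho'j-\rho j'$ starts nonnegative and is nondecreasing. It follows that $\rho\ge j\,|J(0)|$ and $\rho'/\rho\ge j'/j$ on all of $[0,1]$.

These Jacobi fields therefore define operators $S(t)$ through $J'(t)=S(t)J(t)$. They satisfy
$$S(0)=\beta S-h\eta\nabla d,\qquad S'(t)+S(t)^2+R_\gamma=0,\qquad \langle S(t)\xi,\xi\rangle\ge(j'/j)|\xi|^2 . \tag{10}$$
In particular $S^+=S(1)$ is admissible.

For an arbitrary solution of (7), put $Z=J'-S(t)J$. Then $Z'=-S(t)Z$, so $j|Z|$ is nonincreasing. Since $Z(0)=\beta(U-SJ)$ and $\beta/b=a$, this proves (9). ∎

### A.3 Proof of Proposition A.1

**Graphs.** By Lemma A.2, the restriction of $\Pi\circ F^k$ to the zero section is a local diffeomorphism of $\mathcal M$, hence a covering. Letting the step size tend to zero gives a homotopy to the identity. The covering is thus surjective on fundamental groups and has one sheet. So $F^k$ maps the zero section onto the graph of a smooth field $\sigma_k$, with $|\sigma_k|\le D$.

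**Attraction.** We claim that runs started in $\mathcal B$ satisfy
$$|v_k-\sigma_k(\theta_k)|\le a^k|v_0| . \tag{11}$$
We move the initial state to the zero section while keeping $\theta_k$ fixed.

By Lemma A.2, $D(\Pi\circ F^k)$ is invertible on $\{U=0\}$ at each point of $\mathcal B$, and hence on a neighborhood of $\mathcal B$. On that neighborhood there is a unique smooth vector field that lies in the kernel of $D(\Pi\circ F^k)$ and whose integral curves satisfy $\nabla_rv=-v$.

Let $X(r)=(\theta(r),v(r))$ be its integral curve from $(\theta_0,v_0)$. The field $e^rv(r)$ is parallel, so $X(r)$ stays in $\mathcal B$ and exists for all $r\ge0$. The curve $F^k(X(r))$ stays in the fiber over $\theta_k$.

Apply (9) $k$ times, starting from slope zero. The final $J$ component vanishes, so the speed of $F^k(X(r))$ in that fiber is at most $a^ke^{-r}|v_0|$. Any limit point of $X(r)$ lies on the zero section, and its image under $F^k$ must be $(\theta_k,\sigma_k(\theta_k))$. Integrating the speed proves (11).

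Applying (11) to initial states on the graph of $\sigma_m$ gives $\|\sigma_{k+m}-\sigma_k\|_\infty\le Da^k$. So $\sigma_k$ converges uniformly to a continuous field $\sigma$, and the stated estimate follows. The estimate puts $\mathcal A$ inside the graph of $\sigma$. Conversely, this graph lies in each closed set $F^k(\mathcal B)$, and so in $\mathcal A$.

**Regularity.** Assume $a<b$. For two admissible slopes at one state, Lemma A.2 gives
$$\|\hat S^+-S^+\|\le(a/b)\,\|\hat S-S\| .$$
For $X\in F^k(\mathcal B)$, let $\Sigma_k(X)$ be the slope obtained by pushing slope zero forward from $F^{-k}(X)$. Each $\Sigma_k$ is continuous, and on $F^{k+1}(\mathcal B)$,
$$\|\Sigma_{k+1}-\Sigma_k\|\le(a/b)^k\sup\|\Sigma_1\| .$$
For $k\ge m$, the slope $-h\nabla\sigma_k=\Sigma_k\circ\sigma_k$ is therefore within $O((a/b)^m)$ of $\Sigma_m\circ\sigma_k$. For fixed $m$, the latter converges uniformly as $k\to\infty$. Thus $\nabla\sigma_k$ is uniformly Cauchy, and $\sigma$ is $C^1$ with admissible slope $S=-h\nabla\sigma$.

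Lemma A.2 now gives the rates, in the norms $|J|$ and $|U-SJ|$. If $\nabla d$ is symmetric, then (10) preserves symmetry of slopes, so $\nabla\sigma$ is symmetric. ∎

## Appendix B. Proof of Theorem 4.1: Sharpness

### B.1 A Perturbation Lemma

Fix a smooth function $\chi_0:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. Put $\chi_\epsilon(u)=\chi_0(\epsilon\log|u|)$. This cutoff equals $1$ near the origin and is supported in $|u|\le e^{-1/\epsilon}$. Its first two derivatives are $O(\epsilon/|u|)$ and $O(\epsilon/|u|^2)$. For a symmetric matrix $B$, it follows that as $\epsilon\to0$,
$$\tfrac12\chi_\epsilon(u)\langle Bu,u\rangle\to0\text{ in }C^1,\qquad\text{and its Hessian is }\chi_\epsilon B+O(\epsilon). \tag{12}$$

Consider an orbit segment $\theta_0,\dots,\theta_N$ and a continuous, piecewise smooth field $V$ along the broken geodesic $\gamma_0,\dots,\gamma_{N-1}$. Write $V_k$ for its value at $\theta_k$, and define
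$$Q(V)=\sum_{k=0}^{N-1}\beta^{-k}\Big[\int_{\gamma_k}\big(|V'|^2-\langle R_{\gamma_k}V,V\rangle\big)\,dt-h\eta\ell\,|V_k|^2\Big]. \tag{13}$$

**Lemma B.1.** Let $|\operatorname{grad}f|<D$ and $\|\operatorname{Hess}f\|\le\ell_0<\min(\ell,2/h)$. Suppose that Proposition A.1 applies strictly to $d=\operatorname{grad}f$, with $\ell_0$ in place of $\ell$. Suppose that a segment of a nonconstant orbit in $\mathcal A$ carries a field $V$ with $V_0=0$, $V_N=0$ and $Q(V)<0$. Then some smooth objective on $\mathcal M$, with gradient bounded by $D$ and Hessian bounded by $\ell$, has $W>0$.

*Proof.* **Step 1: a vanishing Jacobian.** Let $\mathcal A$ be the graph of $\sigma$, and put $S_0=-h\nabla\sigma(\theta_0)$. Given symmetric operators $H=(H_k)_{k<N}$, run (7) along the segment with $U_0=S_0J_0$ and with $H_k$ in place of $\nabla d(\theta_k)$. Let $p(H)$ be the determinant of $J_0\mapsto J_N$ in fixed bases. For $H^0_k=\operatorname{Hess}f(\theta_k)$, Lemma A.2 gives $p(H^0)\ne0$.

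On fields $Y$ with $Y_N=0$, define
$$Q_H(Y)=\beta\langle S_0Y_0,Y_0\rangle+\sum_{k=0}^{N-1}\beta^{-k}\Big[\int_{\gamma_k}\big(|Y'|^2-\langle R_{\gamma_k}Y,Y\rangle\big)\,dt-h\eta\langle H_kY_k,Y_k\rangle\Big].$$
Let $S(t)$ be the symmetric solutions of (10) that come from $\sigma$. They satisfy
$$|Y'|^2-\langle R_\gamma Y,Y\rangle=|Y'-SY|^2+\langle SY,Y\rangle' .$$
The boundary terms telescope, leaving
$$Q_{H^0}(Y)=\sum_k\beta^{-k}\int_{\gamma_k}|Y'-SY|^2\,dt .$$
This is positive for $Y\neq0$, because $Y_N=0$.

Restrict these forms to the finite dimensional space of fields that are Jacobi on each step. No step contains conjugate points, since $\omega<\pi/2$. So the values $Y_0,\dots,Y_{N-1}$ are coordinates on this space. By the index lemma [10], on each step the Jacobi field minimizes the integral among fields with the same endpoint values. Thus $Q_{\ell I}$ takes a negative value on this space.

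For some $t\in(0,1)$, the form with $H^t=(1-t)H^0+t\ell I$ therefore has a nonzero kernel vector $Y$. Let $Y'_{k,\pm}$ denote its outgoing and incoming derivatives at $\theta_k$. Integration by parts shows that
$$Y'_{0,+}=\beta S_0Y_0-h\eta H^t_0Y_0,\qquad Y'_{k,+}=\beta Y'_{k,-}-h\eta H^t_kY_k\quad(0<k<N).$$
This is the recursion (7). Hence $Y_0\ne0$ and $p(H^t)=0$.

**Step 2: a change of sign.** Keep each $H_k$ diagonal in an orthonormal eigenbasis of $H_k^0$, with entries in $(-\ell,\ell)$. Changing one entry changes the map $J_0\mapsto J_N$ by a proportional multiple of a matrix of rank at most one. So $p$ is affine in each entry, and hence harmonic on this open cube. It vanishes at $H^t$ and does not vanish identically. By the strong maximum principle, there is $\hat H$ in the cube with $p(\hat H)\,p(H^0)<0$.

**Step 3: realizing the Hessians.** Put $E(\theta,v)=f(\theta)+\frac{h\beta}{2\eta}|v|^2$. Taylor's inequality and the identity $\eta d(\theta_k)=\tilde v_k-\beta v_k$ give
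$$E(\theta_{k+1},v_{k+1})-E(\theta_k,v_k)\le-h\,(1-h\ell_0/2)\,|\tilde v_k|^2 . \tag{14}$$
On the graph $\mathcal A$, a state with $\tilde v_k=0$ is fixed by $F$. So $e(\theta)=E(\theta,\sigma(\theta))$ strictly decreases along our nonconstant orbit, and the points $\theta_k$ are distinct. Choose $c$ with $e(\theta_0)<c<e(\theta_{-1})$.

In normal coordinates at each $\theta_k$, for $0\le k<N$, add to $f$ the function (12) with $B=\hat H_k-H_k^0$. Call the result $\hat f$. For small $\epsilon$, the supports are disjoint and lie in $\{e<c\}$. On the $k$th support, the Hessian is within $o(1)$ of the segment $[H^0_k,\hat H_k]$. Thus $|\operatorname{grad}\hat f|<D$ and $\|\operatorname{Hess}\hat f\|<\ell$. At $\theta_k$ the gradient is unchanged and the Hessian is $\hat H_k$.

**Step 4: two states over one point.** Let $f_r=(1-r)f+r\hat f$ for $r\in[0,1]$, with update map $F_r$. Each $f_r$ satisfies the required bounds.

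Take a small closed ball $O$ around $\theta_0$. For $\theta\in O$, all predecessors of $(\theta,\sigma(\theta))$ under $F$ lie over $\{e>c\}$, where $f_r=f$. Hence $(\theta,\sigma(\theta))$ belongs to the attractor of every $f_r$.

The maps $G_r(\theta)=\Pi F_r^N(\theta,\sigma(\theta))$ all send $\theta_0$ to $\theta_N$. After shrinking $O$, they take values in one chart. If every $f_r$ had width zero, every $G_r$ would be injective, because $F_r$ is. The local degree of $G_r$ at $\theta_0$ would then be independent of $r$. But the Jacobians of $G_0$ and $G_1$ at $\theta_0$ are $p(H^0)$ and $p(\hat H)$, which have opposite signs. ∎

### B.2 Warped Tori

For $g=w(y)^2dx^2+dy^2$, the Gauss curvature is $-w''/w$. For $f=f(x)$, in the orthonormal frame $(\partial_x/w,\partial_y)$,
$$\operatorname{grad}f=\frac1w\begin{pmatrix}f'\\0\end{pmatrix},\qquad \operatorname{Hess}f=\frac1{w^2}\begin{pmatrix}f''&-f'w'\\-f'w'&0\end{pmatrix}. \tag{15}$$

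Assume that (5) fails. We first choose $\omega'\in[0,\pi/2)$ with
$$\Delta(\omega',0)>2\sqrt\beta>\Delta(\omega',\ell). \tag{16}$$
If $K=0$, take $\omega'=0$. Otherwise let $\omega_0\in(0,\pi/2)$ solve $(1+\beta)\cos\omega_0=2\sqrt\beta$, and take $\omega'$ slightly below $\min(\omega,\omega_0)$. Write $\omega'=hD'\sqrt{K'}$, where $0<D'<D$ and either $K'<K$ or $K'=K=0$.

On the torus with $x\in\mathbb R/2\pi P\mathbb Z$ and $y\in[-1,1]$ with endpoints identified, set
$$w(y)=1-\tfrac12K'\chi_\epsilon(y)\,y^2,\qquad f(x)=D'P\sin(x/P).$$
By (12), the curvature is at most $K'(1+O(\epsilon))$. It equals $K'$ on the geodesic $y=0$. As $\epsilon\to0$ and $P\to\infty$, (15) shows that the gradient bound tends to $D'$ and the Hessian bound tends to zero. So the curvature is eventually at most $K$, and by (16) Proposition A.1 applies strictly.

Consider the orbit in $\mathcal A$ with $\theta_0=(0,0)$. It is nonconstant because $f'(0)\ne0$. The reflection $y\mapsto-y$ preserves the graph $\mathcal A$, so the orbit stays on $y=0$. By (2) and dominated convergence, $|\dot\gamma_k|\to hD'$ for each fixed $k$ as $P\to\infty$.

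Let $V=\phi\,\partial_y$, where $\phi''=-\omega'^2\phi$ on each step. Prescribe the node values $\phi_k=\beta^{k/2}c_k$, with $c_0=c_N=0$. On one step,
$$\int_0^1(\phi'^2-\omega'^2\phi^2)\,dt=\frac{(\phi_k^2+\phi_{k+1}^2)\cos\omega'-2\phi_k\phi_{k+1}}{\operatorname{sinc}\omega'} .$$
Consequently,
$$\operatorname{sinc}\omega'\cdot\lim_{P\to\infty}Q(V)=\sqrt\beta\sum_k(c_{k+1}-c_k)^2+\big(\Delta(\omega',\ell)-2\sqrt\beta\big)\sum_kc_k^2 . \tag{17}$$
Take $c_k=1$ for $0<k<N$. By (16), the right side is negative for large $N$. Fix such an $N$ and then take $P$ large. Lemma B.1 gives an objective with $W>0$.

For $n>2$, take the product with a flat torus. This preserves all the bounds and the inequality $W>0$. ∎

## Appendix C. Proof of Theorem 4.2

**A model on the plane.** Choose $P>D/\ell$ and $\delta>0$, and put $\kappa=\ell/D-1/P$. Let $f(x)=DP\sin(x/P)$. Let $w$ be smooth, with $w'$ compactly supported and
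$$w=1\text{ on }(-\infty,\delta/2],\qquad 0\le w'\le\kappa,\qquad w'(\delta)=\kappa .$$
Give $\mathbb R^2$ the metric $w^2dx^2+dy^2$. By (15), the gradient is bounded by $D$ and the Hessian by $D/P+D\kappa=\ell$. These bounds use only $w\ge1$ and $|w'|\le\kappa$.

Put $m=w'/w^3\ge0$. Since $w(\delta)\le1+\kappa\delta$, we can fix $P$ large and $\delta$ small so that
$$D^2m(\delta)>(1-\varepsilon/2)\,\ell D .$$

Let $I_k=g(v_k,\partial_x)$ and $u_k=-g(v_k,\partial_y)$. The field $\partial_x$ is Killing, so $g(\dot\gamma_k,\partial_x)$ is constant along each step. The geodesic equation for $y$ is then $\ddot y=h^2I_{k+1}^2m(y)$, with $\dot y(0)=h\beta u_k$ and $\dot y(1)=hu_{k+1}$. Hence
$$I_{k+1}=\beta I_k+\eta f'(x_k),\qquad u_{k+1}=\beta u_k+hI_{k+1}^2\int_{\gamma_k}m(y)\,dt . \tag{18}$$
Along a run started from rest, $u_k\ge0$ and $y$ is nondecreasing. If such a run starts in $y\le\delta/2$, then $y$ is constant.

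**An orbit with large sideways velocity.** For runs from rest, the map $\theta_0\mapsto\theta_k$ is continuous and moves points a bounded distance. By Brouwer's theorem it is onto. For each $k$, choose such a run of length $k$ ending at $(0,\delta)$.

A diagonal subsequence yields an orbit indexed by $k\le0$, with $\theta_0=(0,\delta)$ and $|v_k|\le D$. Along it, $y$ is nondecreasing and stays in $[\delta/2,\delta]$.

The last $i$ steps lie within distance $ihD$ of the endpoint, and $f'(0)=D$. Unrolling (18) therefore gives $I_{-i}=D+O\big(h(i+1/\eta)\big)$, and then
$$u_0=h\sum_{i\ge0}\beta^iI_{-i}^2\int_{\gamma_{-i-1}}m(y)\,dt=\frac h\eta\Big(D^2m(\delta)+O(h/\eta)\Big).$$
The implied constants depend only on $D$, $P$ and $w$. So $u_0>(1-\varepsilon)h\ell D/\eta$ whenever $h/\eta\le\tau_0$, for a suitable $\tau_0$.

**Cutting and reflecting.** Since $u_0>0$, we have $y_{-1}<\delta$. Take $0<\epsilon<\delta-y_{-1}$. Multiply $w'$ by a smooth cutoff with values in $[0,1]$, equal to $1$ below $\delta-\epsilon$ and to $0$ above $\delta-\epsilon/2$. Integrate to obtain a profile $\hat w$ that agrees with $w$ below $\delta-\epsilon$.

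In the new metric, the orbit is unchanged until the time $t_1$ in its last step at which $y=\delta-\epsilon$. On the original step $\dot y\le hu_0$, so $1-t_1\ge\epsilon/(hu_0)$. On the new step we still have $\ddot y\ge0$. Its final height $y_*$ and final sideways velocity $u_*$ thus satisfy
$$y_*\ge\delta-\epsilon+\epsilon\,\frac{\dot y(t_1)}{hu_0},\qquad u_*\ge\frac{\dot y(t_1)}h .$$
As $\epsilon\to0$, we have $\dot y(t_1)\to hu_0$. For small $\epsilon$, therefore,
$$y_*>\delta-\epsilon/2,\qquad u_*>(1-\varepsilon)\,h\ell D/\eta .$$

The profile $\hat w$ is constant near $0$ and near $y_*$. Extend its restriction to $[0,y_*]$ evenly, with period $2y_*$, and take $x$ modulo $2\pi P$. This defines a smooth metric on a torus, on which $f$ obeys the required bounds.

The whole orbit lies in $0\le y\le y_*$, so it is an orbit on this torus. Its final state belongs to $\mathcal A$. The isometry $y\mapsto2y_*-y$ preserves $f$, and hence preserves $\mathcal A$. It fixes the final base point and reverses the sign of $u_*$. Thus $W\ge u_*$. ∎

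## Appendix D. Proof of Theorem 4.3

### D.1 Rigidity

If the curvature is nonpositive, Theorem 4.1 with $K=0$ gives $\lambda(\mathcal M)\ge\lambda_0$. It remains to prove the upper bounds. Fix $h$.

Let $\Gamma:[0,r_0]\to\mathcal M$ be a unit speed geodesic, with $r_0$ below the injectivity radius. Let $e$ be a parallel unit normal field along $\Gamma$. If some sectional curvature is positive, choose these so that the plane spanned by $\dot\Gamma$ and $e$ has positive curvature along all of $\Gamma$.

Take a nonzero $\psi\in C_c^\infty(0,r_0)$ and set $f=\epsilon\,\psi(\operatorname{dist}(\Gamma(0),\cdot))$. For small $\epsilon$, Proposition A.1 applies strictly to $f$, and $h\|\operatorname{Hess}f\|<\lambda_0/2$.

We need an orbit that stays on $\Gamma$. Proposition A.1 also applies to $\epsilon\psi$ on a circle of length $2r_0$. The reduced map on its invariant graph is a circle homeomorphism that fixes $[r_0,2r_0]$ pointwise, so it preserves $[0,r_0]$. For small $\epsilon$, its steps are shorter than $r_0$.

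The full orbit through a point with $\psi'\ne0$ is therefore nonconstant, and all its steps lie in $[0,r_0]$. Along $\Gamma$ we have $\operatorname{grad}f=\epsilon\psi'\dot\Gamma$. So $\Gamma$ carries this orbit to a nonconstant orbit in $\mathcal A$.

Use the segment with indices $-N,\dots,N$. Reindexing only multiplies (13) by a positive constant. Let $V=\phi e$, where $\phi$ is linear on each step, with node values $\beta^{k/2}c_k$ and $c_k=1-|k|/N$. The computation behind (17), with $\omega'=0$, gives
$$Q(V)=\frac{2\sqrt\beta}N+\eta(\lambda_0-h\ell)\sum_kc_k^2-C_N,\qquad C_N=\sum_k\beta^{-k}\int_{\gamma_k}\langle R_{\gamma_k}e,e\rangle\,\phi^2\,dt .$$

On step $k$ we have $\beta^{-k}\phi^2\le1$, and (14) gives $\sum_{k\in\mathbb Z}|\dot\gamma_k|^2<\infty$. So $C_N$ is bounded. If $h\ell>\lambda_0$, then $Q(V)\to-\infty$ as $N\to\infty$. Lemma B.1 yields $\lambda(\mathcal M)\le\lambda_0$.

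In the positively curved case, every term of $C_N$ is nonnegative. On step $0$ we have $\phi(t)\ge1-t$ and $\dot\gamma_0\neq0$. So $C_N$ is bounded below by a positive constant independent of $N$. For large $N$, this gives $Q(V)<0$ at $h\ell=\lambda_0$, and hence also for slightly smaller $\ell$. Lemma B.1 yields $\lambda(\mathcal M)<\lambda_0$. ∎

### D.2 Symmetric Spaces

We use the following standard facts about a compact symmetric space [11, Chapters IV, V and VII].

- Its curvature tensor is parallel, and its sectional curvature is nonnegative.
- Each tangent vector $v$ lies in a maximal flat. The nonzero eigenvalues of $R(\cdot,v)v$ have the form $\langle\zeta,v\rangle^2$, where $\zeta$ is a restricted root, viewed as a vector tangent to that flat.
- Each such $\zeta$ is tangent to a totally geodesic isometric immersion of the round two dimensional sphere of radius $1/|\zeta|$.

Define
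$$\nu(v)=\max_{|\xi|=1}\langle R(\xi,v)v,\xi\rangle^{1/2}.$$
For fixed $\xi$, the expression under the root is a nonnegative quadratic form in $v$. So $\nu$ is a seminorm, and it is preserved by parallel transport.

We claim that $\nu(d)\le c\ell$ everywhere, with $c=\pi$ in general and $c=\pi/2$ in the gradient case. It suffices to bound $|\langle\zeta,d(\theta)\rangle|$ for each root $\zeta$.

Project $d$ onto the tangent bundle of the sphere associated with $\zeta$. The immersion is totally geodesic, so the projected field has covariant derivative bounded by $\ell$. It has a zero by the hairy ball theorem. Its length is therefore at most $\pi\ell/|\zeta|$, which gives $|\langle\zeta,d(\theta)\rangle|\le\pi\ell$.

In the gradient case, restrict $f$ to the great circle through $\theta$ tangent to $\zeta$. Its derivative is $\ell$-Lipschitz and has mean zero. The mean distance to $\theta$ along this circle is $\pi/(2|\zeta|)$. This gives $|\langle\zeta,d(\theta)\rangle|\le\pi\ell/2$ and proves the claim.

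It follows that $\mathcal B=\{|v|\le D,\ \nu(v)\le c\ell\}$ is a velocity set satisfying the curvature hypothesis of Proposition A.1 with $\omega=ch\ell$. Write $h\ell=t\lambda_0$. Using $\cos\omega\ge1-\omega^2/2$ and $(1+\beta)\lambda_0^2\le(1-\sqrt\beta)^2$, we obtain
$$\Delta(\omega,\ell)-2\sqrt\beta\ \ge\ (1-\sqrt\beta)^2\Big(1-t-\frac{c^2t^2}2\Big).$$
The right side is positive for $c=\pi$ and $t\le1/3$. It is also positive for $c=\pi/2$ and $t\le1/2$. In both cases $\omega<\pi/2$. Thus (5) holds strictly, and Proposition A.1 completes the proof. ∎
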